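\documentclass[conference]{IEEEtran}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\e}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Mbar}{\overline{M}}

\begin{document}

\title{Power Means in Place of the Lipschitz Constant \\ in Stochastic Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With exact subgradients, adaptive Mirror Descent (MD) replaces the Lipschitz constant by the power mean of order $-2$ of the subgradient norms along its trajectory. We determine which power means can play this role for a general unbiased stochastic oracle. Let the size of a call be the unknown, point-dependent $L^r$ norm of its answer, and let $r'$ be the exponent conjugate to $r>1$. A method has to reach accuracy $\e$, up to failure probability $\delta$, whenever the mean of order $p>0$ of the sizes of its calls is at most $M$. On a high-dimensional Euclidean ball of diameter $D$, for small $\e$ and $\delta$, this takes $\Theta\big((MD/\e)^{\max\{2,\,r',\,1+r'/p\}}\ln(1/\delta)\big)$ calls. For $p<0$ no number of calls suffices. Hence the smallest power mean compatible with the rate $\e^{-2}$ is the quadratic mean for $r=2$ and the arithmetic mean for $r=\infty$. The upper bound holds for any proximal setup on a compact set, with a functional constraint whose values are exact. It relies on a subgradient estimator that makes at most two calls on average. Both bounds extend to the strongly convex case.
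\end{abstract}

\section{Introduction}

Mirror Descent (MD) \cite{NY}, \cite{BT} handles a functional constraint by switching between subgradients of the objective and of the constraint, an idea due to Polyak \cite{Polyak}. Bayandina \cite{B1} showed that, with adaptive stepsizes, the squared Lipschitz constant in the complexity of this scheme can be replaced by the harmonic mean of the squared subgradient norms met on the way; see also \cite{Levy} for problems without functional constraints. The paper \cite{B1} ends by asking whether adaptive steps admit high probability bounds when the oracle is stochastic.

For stochastic oracles, the classical bounds use a uniform bound on a moment of the answers \cite{NY}, \cite{NJLS}, \cite{Vural}; see \cite{ZhangH} for recent sharp high probability rates. Stepsizes of AdaGrad type lead to the quadratic mean \cite{Duchi}, \cite{B2}. When the answers are bounded separately at each point, the high probability bound of \cite{DoG} contains the quadratic mean of the observed norms and the largest local bound on the trajectory. Other results assume a prescribed growth of the noise \cite{IJLL}, \cite{LDG}. The closest work is \cite{ZhangJ}, where the noise level depends on time only. There the harmonic mean is attained if the levels are known, and is approached if they have bounded variation and a fourth moment is bounded. Dependence on the iterate is left open.

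In this paper the law of the noise is unknown and depends on the point arbitrarily. We measure a call by the $L^r$ norm of its answer, $1<r\leq\infty$, and ask for a guarantee in terms of the power mean of order $p$ of these sizes. For $p>0$ we show that the optimal exponent of $1/\e$ is
\begin{equation}\label{gamma}
\gamma=\max\Big\{2,\ r',\ 1+\frac{r'}{p}\Big\},\qquad \frac1r+\frac1{r'}=1.
\end{equation}
The upper bound holds in any norm, on compact sets, with exact constraint values. The lower bound holds for all randomized methods on Euclidean balls whose dimension grows linearly in $1/\e$. The two agree, including the dependence on the confidence level, up to factors depending only on $p$ and $r$. On such balls the geometric mean requires exponentially many calls, and means of negative order, including the one in \cite{B1}, admit no guarantee at all.

Thus, for $r\geq2$, the rate $\e^{-2}$ holds exactly when $p\geq r'$. In particular, for noise bounded at each point the quadratic mean can be improved to the arithmetic mean. Our method does this by occasionally repeating a call. We also prove that such repetitions are essential: if the law may change at every call, the arithmetic mean requires exponentially many calls.

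Section II fixes the oracle model and the form of the guarantee. Section III constructs the subgradient estimator, Section IV analyzes MD built on it, and Section V adds restarts for strongly convex problems. The lower bounds are proved in Section VI.

\section{Preliminaries and Problem Statement}

Let $E$ be an $n$-dimensional space with a norm $\lVert\cdot\rVert$ and dual norm $\lVert\cdot\rVert_*$, and let $\X\subset E$ be convex and compact. For continuous convex $f,g:\X\to\mathbb{R}$ we consider the problem
\begin{equation}\label{problem}
f(x)\rightarrow\min_{x\in\X},\qquad \text{s.t.}\quad g(x)\leq0 .
\end{equation}
It is assumed feasible, and $x_*$ denotes a solution. A point $x\in\X$ is an \emph{$\e$-solution} if $f(x)-f(x_*)\leq\e$ and $g(x)\leq\e$.

A distance generating function (d.g.f.) $d$ is continuously differentiable and $1$-strongly convex on $\X$. We write
\begin{gather*}
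V(x,y)=d(y)-d(x)-\langle d'(x),y-x\rangle,\\
\mathrm{Mirr}_x(z)=\arg\min_{u\in\X}\{\langle z,u\rangle+V(x,u)\}.
\end{gather*}
Let $x^0$ minimize $d$, and let $D$ be a known number with $d(x)-d(x^0)\leq D^2/8$ on $\X$. Then
\begin{equation}\label{diam}
V(x^0,y)\leq D^2/8,\quad \lVert x-y\rVert\leq D\quad\text{for } x,y\in\X.
\end{equation}
For a Euclidean ball, $D$ can be taken equal to the diameter.

A \emph{call} specifies $\varphi\in\{f,g\}$ and $x\in\X$. The oracle answers with a fresh independent random vector $G$, whose law depends only on $\varphi$ and (measurably) on $x$, and
$$\Ex G=\nabla\varphi(x)\in\partial\varphi(x).$$
Exact values of $g$ are available and are not counted; our methods need at most one per call. As in \cite{B1}, values of $f$ are not available. Fix $r\in(1,\infty]$. The \emph{size} of the call is
$$M_\varphi(x)=\big(\Ex\lVert G\rVert_*^r\big)^{1/r},$$
or the essential supremum of $\lVert G\rVert_*$ if $r=\infty$. Sizes are finite, need not be uniformly bounded, and are never revealed. If $N$ calls have sizes $M_1,\dots,M_N$, put
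$$\Mbar_p=\Big(\frac1N\sum_{i=1}^N M_i^p\Big)^{1/p}.$$
Here $\Mbar_0$ is the geometric mean, and $\Mbar_p=0$ if $p\leq0$ and some $M_i=0$. The mean $\Mbar_p$ is nondecreasing in $p$.

Given $M,\e,\delta,p,r$, a possibly randomized method that makes $N$ calls and returns $\bar x\in\X$ is called \emph{reliable} if, for every problem (\ref{problem}) and every oracle,
\begin{equation}\label{reliable}
\Prob\big(\Mbar_p\leq M\text{ and $\bar x$ is not an $\e$-solution}\big)\leq\delta .
\end{equation}
Any high probability error bound that is a nondecreasing function of $\Mbar_p$ gives a guarantee of this form. For exact oracles, Theorem 1 of \cite{B1} gives (\ref{reliable}) with $p=-2$, $\delta=0$ and $N=\lceil M^2D^2/(4\e^2)\rceil$.

Throughout, $0<\delta<1$ and $\Lambda=\ln(5/\delta)$. The letters $c,C$ denote positive constants that depend only on $p$ and $r$, and $\Ind[\cdot]$ is the indicator. Note that $\gamma=1+r'/\min\{p,r,r'\}$.

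\section{Subgradient Estimation by Resampling}

Shrinking a noisy answer according to its own norm changes the direction of its expectation. The following procedure shrinks large answers and then corrects the direction by subtracting further answers at the same point. It is related to debiasing by randomized telescoping sums \cite{RG}, but here the length of the sum is set by the answers themselves.

\begin{algorithm}[H]
\caption{Resampling Estimator}\label{Est}
\begin{algorithmic}[1]
\Procedure{Est}{$\varphi,x,\tau,K$}
  \State $G_0\gets$ answer to the call $(\varphi,x)$; \ $S\gets0$
  \For{$k\gets1,K$}
    \State \textbf{if} $\lVert G_0\rVert_*\leq k\tau$ \textbf{then} $S\gets S+G_0$ and \textbf{break}
    \State $G_k\gets$ answer to the call $(\varphi,x)$
    \State \textbf{if} $\lVert G_k\rVert_*>k\tau$ \textbf{then break}
    \State $S\gets S-G_k$
  \EndFor
  \State\Return $Z=S\cdot\Ind[\lVert S\rVert_*\leq K\tau]$
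\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem_est}
Let $0<p\leq\min\{r,r'\}$, let $\tau>0$, and let $K\geq1$ be an integer. Put
\begin{gather*}
L=M_\varphi(x)/\tau,\qquad b=(1+L^p)K^{-p/r'},\\
W=\prod_{k=1}^K\Prob\big(\lVert G\rVert_*\leq k\tau\big).
\end{gather*}
Algorithm \ref{Est} makes at most $K+1$ calls, and $2-W$ calls on average. There is a number $w$, determined by the law of $G$, such that
\begin{gather}
\max\{0,\ W-b,\ 1-L^{\min\{p,1\}}\}\leq w\leq W,\label{weight}\\
\lVert\Ex Z-w\nabla\varphi(x)\rVert_*\leq49\,b\tau,\quad
\Ex\lVert Z\rVert_*^2\leq48\,Kb\tau^2.\label{moments}
\end{gather}
\end{lemma}

\begin{IEEEproof}
By scaling, let $\tau=1$. Regard $G_0,\dots,G_K$ as independent copies of $G$ drawn in advance. Write $U=\lVert G\rVert_*$, $U_k=\lVert G_k\rVert_*$ and
$$q_k=\Prob(U>k),\quad s_k=\sum_{i=1}^kq_i,\quad v_k=\Ex\big[G\,\Ind[U\leq k]\big].$$
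Let $B_k$ be the event that $U_i\leq i$ for $i=1,\dots,k$. Its probability is $W_k=\prod_{i=1}^k(1-q_i)\leq e^{-s_k}$, with $W_0=1$ and $W_K=W$. Sums over $k$ run from $1$ to $K$.

\emph{Cost.} The answer $G_k$ is requested exactly when $B_{k-1}$ holds and $U_0>k$. So the expected number of calls is $1+\sum_kq_kW_{k-1}=2-W$.

\emph{Expectation of $S$.} We have
\begin{equation}\label{S}
\begin{aligned}
S={}&\sum_kG_0\,\Ind[B_{k-1},\ k-1<U_0\leq k]\\
&-\sum_kG_k\,\Ind[B_k,\ U_0>k].
\end{aligned}
\end{equation}
Since $v_0=0$, the expectation telescopes:
\begin{equation}\label{ES}
\begin{aligned}
\Ex S&=\sum_kW_{k-1}(v_k-v_{k-1}-q_kv_k)\\
&=\sum_k(W_kv_k-W_{k-1}v_{k-1})=Wv_K .
\end{aligned}
\end{equation}

\emph{Second moment of $S$.} Denote the two sums in (\ref{S}) by $S_1$ and $S_2$. Using $k^2W_{k-1}\leq\sum_{i=0}^{k-1}(2i+1)W_i$ and changing the order of summation, we get
$$\Ex\lVert S_1\rVert_*^2\leq\sum_kk^2W_{k-1}(q_{k-1}-q_k)\leq1+3\sum_kkq_kW_k.$$
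The events in $S_2$ decrease with $k$, so
$$\lVert S_2\rVert_*^2\leq\sum_k\Ind[B_k,\ U_0>k]\;U_k\Big(U_k+2\sum_{i=1}^{k-1}U_i\Big).$$
If $W_k>0$, then conditionally on $B_k$ the variables $U_1,\dots,U_k$ are independent and at most $k$. The conditional mean of $U_i$ is
$$\Ex[U\mid U\leq i]\leq\Ex\min\{U,i\}\leq1+s_k .$$
Hence $\Ex\lVert S_2\rVert_*^2\leq3\sum_kkq_kW_k(1+s_k)^2$. With $\psi(s)=(s^2+2s+2)e^{-s}$, the two estimates give
$$\Ex\lVert S\rVert_*^2\leq2+6\Sigma,\qquad\Sigma=\sum_kkq_k\psi(s_k).$$
The function $\psi$ decreases from $\psi(0)=2$, and $q_k=s_k-s_{k-1}$. Therefore $\sum_kq_k\psi(s_k)\leq\int_0^\infty\psi=6$. It follows that $\Sigma\leq6K$ and, on splitting the sum at any $a\geq0$, that
$$\Sigma\leq6a+2\,\Ex\big[\min\{U,K\}^2\,\Ind[U>a]\big].$$
Put $\ell=LK^{-1/r'}$. There are three cases.
\begin{itemize}
\item If $\ell\geq1$, then $\Sigma\leq6K\ell^p$.
\item If $\ell<1$ and $r\leq2$, take $a=0$. Then $\Sigma\leq2K^{2-r}L^r=2K\ell^r$.
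\item If $\ell<1$ and $r>2$, take $a=L^{r'}=K\ell^{r'}$. The expectation vanishes if $r=\infty$ or $L=0$, and otherwise it is at most $L^ra^{2-r}=a$. So $\Sigma\leq8K\ell^{r'}$.
\end{itemize}
As $p\leq\min\{r,r'\}$, in every case $\Sigma\leq8K\ell^p$. Also $b\geq1/K+\ell^p$, so $\Ex\lVert S\rVert_*^2\leq48Kb$. This proves the second inequality in (\ref{moments}), and it gives
$$\lVert\Ex Z-\Ex S\rVert_*\leq\Ex\lVert S\rVert_*^2/K\leq48b.$$

\emph{Choice of $w$.} It remains to ensure (\ref{weight}) and $\lVert\Ex S-w\Ex G\rVert_*\leq b$. If $\ell\geq1$, take $w=0$. Then $b\geq1$ and $L\geq1$, so (\ref{weight}) holds. By (\ref{ES}), $\lVert\Ex S\rVert_*\leq e^{-s_K}(1+s_K)\leq1\leq b$.

If $\ell<1$, take $w=W$. Then (\ref{weight}) follows from $W\geq0$ and $W\geq1-s_K\geq1-\Ex U\geq1-L$. By (\ref{ES}), $\lVert\Ex S-W\Ex G\rVert_*\leq\Ex[U\,\Ind[U>K]]$. This is zero for $r=\infty$ and at most $L^rK^{1-r}=\ell^r\leq b$ otherwise.
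\end{IEEEproof}

A step of length $h$ along $Z$ thus imitates a step of length $hw$ along the true subgradient. The factor $w$ adapts to the local noise, although it is never computed. For $r=\infty$ and $p=1$, the bound on the second moment is only linear in the size of the call.

\section{Stochastic Mirror Descent for Constrained Optimization}

Let $0<p\leq\min\{r,r'\}$ and $0<\e\leq MD$. We combine the estimator with the switching scheme, using the parameters
\begin{gather*}
\tau=2^{1+1/p}M,\qquad\eta=\frac{\e}{3000\,\tau D},\\
K=\lceil\eta^{-r'/p}\rceil,\qquad T=\Big\lceil\frac{K\Lambda}{\eta}\Big\rceil,\qquad h=\frac{D}{K\tau}.
\end{gather*}
They satisfy $\eta^{-\gamma}\Lambda\leq T\leq4\eta^{-\gamma}\Lambda$. Since the effective stepsizes are unknown, the points to be averaged are selected by a random test.

\begin{algorithm}[H]
\caption{Resampling Mirror Descent}\label{MD}
\begin{algorithmic}[1]
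\Procedure{ResampleMD}{$\e,\delta,M,d(\cdot),\X$}
  \State $I\gets\emptyset$, \ $A\gets\emptyset$
  \For{$t\gets0,T-1$}
    \If{$g(x^t)\leq\e$}
      \State $\varphi_t\gets f$, \ $I\gets I\cup\{t\}$
      \If{a fresh coin of bias $1/K$ shows heads}
        \State get $G_1,\dots,G_K$ from $K$ calls $(f,x^t)$
        \State put $t$ in $A$ if $\lVert G_k\rVert_*\leq k\tau$ for all $k$
      \EndIf
    \Else
      \State $\varphi_t\gets g$
    \EndIf
    \State $Z_t\gets\mathrm{Est}(\varphi_t,x^t,\tau,K)$
    \State $x^{t+1}\gets\mathrm{Mirr}_{x^t}(hZ_t)$
  \EndFor
  \State\Return $\bar x=\frac1{|A|}\sum_{t\in A}x^t$
\EndProcedure
\end{algorithmic}
\end{algorithm}

If $A$ is empty, the average is taken over $I$. If $I$ is empty too, $\bar x=x^0$. We need two standard facts, the basic inequality of MD \cite{BT}, \cite{NJLS} and a form of Freedman's inequality \cite{Freedman}.

\begin{lemma}\label{lem_md}
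If $x^+=\mathrm{Mirr}_x(z)$, then for all $y\in\X$
$$\langle z,x-y\rangle\leq\tfrac12\lVert z\rVert_*^2+V(x,y)-V(x^+,y).$$
\end{lemma}

\begin{lemma}\label{lem_conc}
Let $Y_0,\dots,Y_{T-1}$ be an adapted sequence with $|Y_t|\leq1$, and let $\Ex_t$ denote expectation given the history before step $t$. With probability at least $1-\delta/5$,
$$\sum_tY_t\leq\sum_t\Ex_t[Y_t+Y_t^2]+\Lambda.$$
\end{lemma}
\begin{IEEEproof}
Since $e^y\leq1+y+y^2$ for $|y|\leq1$, the exponential of $\sum_t(Y_t-\Ex_t[Y_t+Y_t^2])$ has expectation at most $1$. Apply Markov's inequality.
\end{IEEEproof}

\begin{theorem}\label{th_md}
Let $0<p\leq\min\{r,r'\}$ and $0<\e\leq MD$. With probability at least $1-\delta$, Algorithm \ref{MD} makes at most $7T$ calls and the following implication holds: if
\begin{equation}\label{premise}
\frac1T\sum_{t=0}^{T-1}M_{\varphi_t}(x^t)^p\leq M^p\quad\text{and}\quad\lVert\nabla f(\bar x)\rVert_*\leq M,
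\end{equation}
then $\bar x$ is an $\e$-solution.
\end{theorem}

\begin{IEEEproof}
Let $L_t,b_t,W_t,w_t$ be the quantities of Lemma \ref{lem_est} at step $t$. They are determined before the step. Let $y_*$ minimize $f$ over $\{x\in\X:g(x)\leq\e\}$, and put
$$\Gamma=f(x_*)+\e-f(y_*),\qquad\sigma=\eta\tau DT=\frac{\e T}{3000}.$$
Then $\Gamma\geq\e$ and $\tau DK\Lambda\leq\sigma$. For $t\in I$ put $\Delta_t=f(x^t)-f(y_*)\geq0$ and $\hat\Delta_t=\min\{\Delta_t,\tau D\}$.

\emph{Five events.} Fix $y\in\{x_*,y_*\}$. The vectors $z_t=Z_t/(K\tau)$ and $u_t=(x^t-y)/D$ have norm at most $1$. Let
$$Y_t=\tfrac14\lVert z_t\rVert_*^2-\tfrac12\langle z_t,u_t\rangle,$$
so that $|Y_t|\leq\frac34\lVert z_t\rVert_*$. Summing Lemma \ref{lem_md} and using (\ref{diam}) gives $\sum_tY_t\geq-1/16$. So Lemma \ref{lem_conc} yields
$$\sum_t\langle\Ex_tz_t,u_t\rangle\leq\frac{13}8\sum_t\Ex_t\lVert z_t\rVert_*^2+3\Lambda .$$
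Multiply by $K\tau D$, and use (\ref{moments}) and the convexity of $\varphi_t$:
\begin{equation}\label{regret}
\sum_tw_t\big(\varphi_t(x^t)-\varphi_t(y)\big)\leq127\,\tau D\sum_tb_t+3\sigma .
\end{equation}

An index $t\in I$ enters $A$ with conditional probability $W_t/K$. Lemma \ref{lem_conc}, applied to $Y_t=\Ind[t\in A]\hat\Delta_t/(\tau D)$ and to $Y_t=-\Ind[t\in A]/2$, gives
\begin{gather}
K\sum_{t\in A}\hat\Delta_t\leq2\sum_{t\in I}W_t\hat\Delta_t+\sigma,\label{sel1}\\
K|A|\geq\frac12\sum_{t\in I}W_t-2K\Lambda.\label{sel2}
\end{gather}

The number $\nu_t$ of calls at step $t$ satisfies $\nu_t\leq3K$ and $\Ex_t\nu_t\leq3$. Lemma \ref{lem_conc} with $Y_t=\nu_t/(3K)$ gives $\sum_t\nu_t\leq6T+3K\Lambda\leq7T$.

We have used Lemma \ref{lem_conc} five times, so all these inequalities hold together with probability at least $1-\delta$. From now on assume them and (\ref{premise}).

\emph{The two comparison points.} By (\ref{premise}) and $K^{-p/r'}\leq\eta$ we have $\sum_tb_t\leq2\eta T$, that is, $\tau D\sum_tb_t\leq2\sigma$. So the right side of (\ref{regret}) is at most $257\sigma$. By (\ref{weight}) and the monotonicity of power means,
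$$\sum_tw_t\geq T\big(1-(M/\tau)^{\min\{p,1\}}\big)\geq T/2 .$$
For $t\notin I$ we have $g(x^t)>\e\geq g(y_*)$. Thus (\ref{regret}) with $y=y_*$ gives
\begin{equation}\label{c1}
\sum_{t\in I}w_t\Delta_t\leq257\sigma .
\end{equation}
For $y=x_*$, the difference in (\ref{regret}) is at least $\e$ if $t\notin I$, and at least $\e-\Gamma$ if $t\in I$. Hence
\begin{equation}\label{c2}
\Gamma\sum_{t\in I}w_t\geq\frac{\e T}2-257\sigma=1243\sigma .
\end{equation}
In particular $I$ is not empty, and $g(\bar x)\leq\e$ by convexity.

\emph{The value at the output.} It remains to show that $f(\bar x)-f(y_*)\leq\Gamma$. If $\Gamma>\tau D$, this follows from $f(\bar x)-f(y_*)\leq\lVert\nabla f(\bar x)\rVert_*D$. Let $\Gamma\leq\tau D$. Since $w_t\leq W_t\leq w_t+b_t$, inequalities (\ref{sel1})--(\ref{c2}) give
$$K\sum_{t\in A}\hat\Delta_t\leq519\sigma,\qquad K\Gamma|A|\geq619\sigma .$$
So $A$ is not empty. The affine function
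$$l(x)=f(\bar x)-f(y_*)+\langle\nabla f(\bar x),x-\bar x\rangle$$
lies below $f-f(y_*)$. Therefore $l(x^t)\leq\Delta_t$ for $t\in A$, and also $l(x^t)\leq l(y_*)+MD\leq\tau D$. Consequently
$$f(\bar x)-f(y_*)=l(\bar x)\leq\frac1{|A|}\sum_{t\in A}\hat\Delta_t\leq\Gamma .$$
\end{IEEEproof}

The second condition in (\ref{premise}) is automatic if all subgradients $\nabla f(x)$ have norm at most $M$. In general it can be absorbed into the mean by making a fixed fraction of the calls at the output.

\begin{corollary}\label{cor}
For all $p>0$, $r\in(1,\infty]$ and $0<\e\leq MD$ there is a reliable method with
\begin{equation}\label{N}
\Big(\frac{MD}\e\Big)^\gamma\Lambda\leq N\leq C\Big(\frac{MD}\e\Big)^\gamma\Lambda .
\end{equation}
\end{corollary}
\begin{IEEEproof}
By the monotonicity of $\Mbar_p$ we may assume $p\leq\min\{r,r'\}$. Run Algorithm \ref{MD} with $8^{1/p}M$ in place of $M$, and stop it with output $x^0$ if it is about to exceed $7T$ calls. Then repeat the call $(f,\bar x)$ until the total is $N=8T$.

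Suppose the run was completed and $\Mbar_p\leq M$. Each step makes at least one call, and at least $T$ calls are made at $\bar x$. So both $\sum_tM_{\varphi_t}(x^t)^p$ and $TM_f(\bar x)^p$ are at most $8TM^p$. Since $\lVert\nabla f(\bar x)\rVert_*\leq M_f(\bar x)$, Theorem \ref{th_md} applies.
\end{IEEEproof}

We call this method $\mathrm{ReliableMD}(\e,\delta,M,d(\cdot),\X)$. The input $M$ can be removed by running it successively with $M=2^j\e/D$, $j=0,1,\dots$ Fix a time $N$ after the first run, and let $j$ be the last completed run. By (\ref{N}), $N\leq C2^{j\gamma}\Lambda$, and run $j$ contains at least $cN$ calls, so its mean is at most $C\Mbar_p$. Hence, with probability at least $1-\delta$, its output is an $\e$-solution whenever $N\geq C(\Mbar_pD/\e)^\gamma\Lambda$.

Note also that the proof of Theorem \ref{th_md} only requires the answers within one step to be i.i.d.\ given the past. Their law may change between steps, and the sizes may be a sequence on which the method has no influence.

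\section{Restarting Stochastic Mirror Descent}

Now let $f$ and $g$ be $\mu$-strongly convex with respect to $\lVert\cdot\rVert$. Following \cite{JN}, \cite{B1}, suppose that the unit ball of $E$ carries a d.g.f.\ $d$ with $0=d(0)\leq d\leq\omega_n/2$. Necessarily $\omega_n\geq1$, and $\omega_n=1$ is possible for the Euclidean norm. Suppose also that we know $z\in\X$ and $R$ with $\lVert z-x_*\rVert\leq R$.

The mean over a short restart can be much larger than the mean over the whole run, so the early restarts are given larger values of $M$. Put $a=\gamma/(2p+2\gamma)$. The constant $C_*\geq1$ is fixed in the proof.

\begin{algorithm}[H]
\caption{Restarting Resampling Mirror Descent}\label{Restart}
\begin{algorithmic}[1]
\Procedure{Restart}{$\e,\delta,M,\mu,z,R$}
  \State $H\gets\lceil\log_2(\mu R^2/(2\e))\rceil$
  \For{$j\gets H-1$ \textbf{down to} $0$}
    \State $\e_j\gets2^j\e$, \ $\delta_j\gets2^{-j-1}\delta$
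    \State $\tilde M_j\gets C_*2^{aj}M$, \ $R_j\gets2\sqrt{\e_j/\mu}$
    \State $\X_j\gets\{x\in\X:\lVert x-z\rVert\leq R_j\}$
    \State $d_j(x)\gets R_j^2\,d\big((x-z)/R_j\big)$
    \State $z\gets\mathrm{ReliableMD}(\e_j,\delta_j,\tilde M_j,d_j(\cdot),\X_j)$
  \EndFor
  \State\Return $z$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th_restart}
Let $p>0$, $0<2\e<\mu R^2$ and $M\geq\mu R$. Under the assumptions of this section, Algorithm \ref{Restart} satisfies (\ref{reliable}) with
$$N\leq C\Big(\frac{\omega_nM^2}{\mu\e}\Big)^{\gamma/2}\ln\frac5\delta .$$
\end{theorem}
\begin{IEEEproof}
At restart $j$ we take $D_j=2\sqrt{\omega_n}R_j$. Since $\mu\e_j\leq\mu^2R^2/2\leq M^2$, we have $\e_j\leq\tilde M_jD_j$, and Corollary \ref{cor} applies. With $\kappa=4C_*M\sqrt{\omega_n/(\mu\e)}$,
$$(\tilde M_jD_j/\e_j)^\gamma=\kappa^\gamma2^{(a-1/2)\gamma j}=\kappa^\gamma2^{-apj}.$$
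By (\ref{N}), the number $N_j$ of calls at restart $j$ satisfies
$$\kappa^\gamma2^{-apj}\Lambda\leq N_j\leq C\kappa^\gamma2^{-apj}(j+2)\Lambda .$$
Hence $N=\sum_jN_j\leq C_1\kappa^\gamma\Lambda$, where $C_1\geq1$ depends on $p$ and $r$ but not on $C_*$. Choose $C_*=C_1^{1/p}$. This gives the bound on $N$, and also $NM^p\leq N_j\tilde M_j^p$. So if $\Mbar_p\leq M$, the mean over each restart $j$ is at most $\tilde M_j$.

The function $\max\{f-f(x_*),g\}$ is $\mu$-strongly convex and attains its minimum $0$ at $x_*$. Thus every $\e_{j+1}$-solution lies within $\sqrt{2\e_{j+1}/\mu}=R_j$ of $x_*$. Also $R\leq R_{H-1}$. Therefore $x_*\in\X_j$ as long as all previous restarts have succeeded. By Corollary \ref{cor}, applied conditionally on the past, the probability that $\Mbar_p\leq M$ and restart $j$ is the first to fail is at most $\delta_j$. Finally, $\sum_j\delta_j\leq\delta$.
\end{IEEEproof}

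\section{Lower Bounds}

In this section $\X$ is the Euclidean ball of radius $R$ centered at the origin of $\mathbb{R}^n$. We treat the convex case $\mu=0$ together with the case $\mu>0$. Put
$$\rho=\min\big\{R,\,2\sqrt{\e/\mu}\big\},\qquad\kappa=M\rho/\e,$$
where $\rho=R$ if $\mu=0$.

Hiding a change of the mean in a rare event is a classical device \cite{BS}, used for adaptive stochastic optimization in \cite{CH}. We use it to hide which piece is missing from a maximum of many linear functions. The oracle then has to be noisy only where the missing piece would be active, and most pieces receive only a small share of the calls.

\begin{theorem}\label{th_lower}
Let $p\in\mathbb{R}$ and $r\in(1,\infty]$. There are $c,C>0$ such that the following holds whenever $n\geq\kappa\geq C$, $M\geq C\mu R$ and $\delta\leq1/8$. If a method satisfies (\ref{reliable}) for all $\mu$-strongly convex $f,g$ and all oracles, then $p\geq0$ and
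$$N\geq\begin{cases}
c\,\kappa^\gamma\ln(1/\delta),&p>0,\\
c\,2^{c\kappa}\ln(1/\delta),&p=0.
\end{cases}$$
\end{theorem}

\begin{IEEEproof}
We always take $g(x)=\frac\mu2(\lVert x\rVert^2-R^2)$ with an exact oracle, so every point of $\X$ is feasible.

\emph{The instances.} Let $\lambda=M/C_p$, where $C_p=8\cdot5^{1/p}$ for $p>0$, $C_0=64$, and $C_p=2^{1+1/|p|}$ for $p<0$. Let $m=\lfloor\lambda\rho/(4\e)\rfloor$. If $C$ is large enough, then $8\leq m\leq n$, $m\geq c\kappa$ and $\mu R\leq\lambda$.

Let $a_0,\dots,a_m$ be unit vectors forming a regular simplex, so $\sum_ia_i=0$ and $\langle a_i,a_j\rangle=-1/m$ for $i\neq j$. Let $i(x)$ be the least index maximizing $\langle a_i,x\rangle$; the maximum is nonnegative. For $j=0,\dots,m$ define
$$f_j(x)=\lambda\max_{i\neq j}\langle a_i,x\rangle+\frac\mu2\lVert x\rVert^2 .$$
We have $f_j(\rho a_j)=-\lambda\rho/m+\mu\rho^2/2\leq-2\e$, while $f_j(x)\geq0$ if $i(x)\neq j$. So every $\e$-solution $x$ for $f_j$ has $i(x)=j$.

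The \emph{reference answer} at $x$ is $v(x)=\lambda a_{i(x)}+\mu x$. Fix $\theta\in(0,1/2]$. If $i(x)\neq j$, then $v(x)\in\partial f_j(x)$, and the oracle for $f_j$ returns $v(x)$. If $i(x)=j$, it returns
$$G=v(x)+\frac{\zeta}{\theta}\,\lambda(a_{i'}-a_j).$$
Here $i'$ is the least maximizing index among $i\neq j$, and $\zeta$ equals $1$ with probability $\theta$ and $0$ otherwise. Then $\Ex G=\lambda a_{i'}+\mu x\in\partial f_j(x)$. We call these latter calls \emph{special}. A special call has size at most $4\lambda\theta^{-1/r'}$, and any other call has size at most $2\lambda$.

\emph{The reference run.} Fix the internal randomness of the method, and run it with the reference answers to all calls for $f$. Let $N_j$ be the number of these calls with $i(x)=j$, and let $\bar x$ be the output. Call $j$ \emph{good} if $N_j\leq4N/m$ and $j\neq i(\bar x)$. At most $m/4+1\leq(m+1)/2$ indices are not good. Hence some fixed $j$ is good with probability at least $1/2$ over the internal randomness.

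On the instance $f_j$, the method reproduces the reference run with conditional probability at least $(1-\theta)^{N_j}\geq e^{-2\theta N_j}$. So, with probability at least $\frac12e^{-8\theta N/m}$, its output is not an $\e$-solution and at most a fraction $4/m$ of its calls are special. We choose $\theta$ so that $\Mbar_p\leq M$ on this event.
\begin{itemize}
\item For $p>0$ take $\theta=\frac12m^{-r'/p}$. Then
$$\Mbar_p^{\,p}\leq(2\lambda)^p+\frac4m(4\lambda)^p\theta^{-p/r'}\leq5(8\lambda)^p=M^p.$$
\item For $p=0$ take $\theta=2^{-m}$. Then $\Mbar_0\leq4\lambda\theta^{-4/m}=M$.
\item For $p<0$ any $\theta$ will do. At least half of the calls are not special, so $\Mbar_p\leq2^{1/|p|}\cdot2\lambda=M$.
\end{itemize}
Now (\ref{reliable}) forces
\begin{equation}\label{key}
N\geq\frac m{8\theta}\ln\frac1{2\delta}.
\end{equation}
For $p<0$, letting $\theta\to0$ gives a contradiction. For $p=0$ we get the claimed bound. For $p>0$ we get $N\geq c\kappa^{1+r'/p}\ln(1/\delta)$.

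\emph{The exponents $2$ and $r'$.} These are classical \cite{NY}, \cite{Vural}; we recall the argument for completeness. Put $\alpha=4\e/\rho$ and $u=2\alpha/M=8/\kappa\leq1/2$, and let
$$f_\pm(x)=\pm\alpha x_1+\frac\mu2\lVert x\rVert^2 .$$
Both minima are at most $-2\e$, so an $\e$-solution for $f_\pm$ has $\pm x_1<0$. The oracle returns $\mu x\pm\xi e_1$, where $\xi$ has mean $\alpha$ and $L^r$ norm $M/2$. All sizes are at most $M$. Thus the method identifies the sign with error probabilities summing to at most $2\delta$.

First let $\xi=\pm M/2$ with probabilities $(1\pm u)/2$. The Kullback--Leibler divergence per call is at most $u\ln\frac{1+u}{1-u}\leq3u^2$. The errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ \cite[Lemma 2.6]{Tsybakov}, so $2\delta\geq\frac12e^{-3Nu^2}$. This gives $N\geq c\kappa^2\ln(1/\delta)$.

Next let $\xi=\alpha u^{-r'}$ with probability $u^{r'}$, and $\xi=0$ otherwise. The two runs coincide if all draws of $\xi$ vanish, so $2\delta\geq(1-u^{r'})^N$. This gives $N\geq c\kappa^{r'}\ln(1/\delta)$.
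\end{IEEEproof}

For $\mu=0$ we have $\kappa=MD/(2\e)$, and the bound matches Corollary \ref{cor}. For $4\e\leq\mu R^2$ we have $\kappa=2M/\sqrt{\mu\e}$, and it matches Theorem \ref{th_restart}.

The bound does not depend on how the calls are weighted in the mean. If the method chooses the weights, at most $m/4$ further indices receive weight above $4/m$ in the reference run. Discarding them only replaces the probability $1/2$ in the proof by $4/9$. So the per-step mean in (\ref{premise}) is covered as well.

The example also shows why sizes are defined by moments. As $\theta\to0$, the method fails with probability approaching at least $1/2$, while all answers it sees have norm at most $2\lambda$. Without further assumptions on the noise, the observed norms cannot certify accuracy.

Finally, we show that repeated sampling from one law is needed to go below the quadratic mean. Call an oracle \emph{volatile} if, before each call, it independently draws a law from a finite list of laws with mean $\nabla\varphi(x)$ and answers according to that law. The size $M_i$ is then the $L^r$ norm under the law drawn.

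\begin{theorem}\label{th_volatile}
Let $p>0$, $r\in(1,\infty]$, $\X=[-R,R]$, $\kappa=MR/\e\geq C$ and $\delta\leq1/8$. If a method satisfies (\ref{reliable}) for all convex problems and all volatile oracles, then $p\geq1$ and
$$N\geq\begin{cases}
c\,\kappa^{p/(p-1)},&p>1,\\
c\,2^{c\kappa},&p=1.
\end{cases}$$
\end{theorem}

\begin{IEEEproof}
Take $g=0$ with an exact oracle. Define $\lambda$ by $8(2^p+6)\lambda^p=M^p$, and put $\alpha=2\e/R$ and $u=2\alpha/\lambda$. Then $u$ is a constant multiple of $1/\kappa$, and we may assume $u\leq1/4$.

For $H\geq1$, let the law $Q_H$ put mass $u/2$ at $\lambda$ and mass $u2^{-j}$ at $(-2)^j\lambda$ for $j=1,\dots,H$. The remaining mass is divided equally between $2\alpha$ and $-2\alpha$, and each of them receives at least $u$. The mean of $Q_H$ is
$$u\lambda\Big(\frac12+\sum_{j=1}^H(-1)^j\Big)=(-1)^H\alpha .$$
So $Q_H$ is unbiased for $f(x)=(-1)^H\alpha x$, and an $\e$-solution determines the parity of $H$. The total variation distance between $Q_H$ and $Q_{H+1}$ is $u2^{-H-1}$.

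We write $Q_H$ as a mixture of laws with the same mean. For each $j=H,H-2,\dots$ with $j\geq2$, take the atoms numbered $j$ and $j-1$. They have total mass $3u2^{-j}$ and zero first moment. Add to them an equal mass from the atom $(-1)^H2\alpha$; altogether at most $u$ is taken from that atom. This produces a component with weight $6u2^{-j}$, mean $(-1)^H\alpha$ and size at most $2^j\lambda$. What is left of $Q_H$ forms one more component. It necessarily has the same mean, and its size is at most $2\lambda$.

This mixture defines a volatile oracle. Suppose that
\begin{equation}\label{H}
u\sum_{j=1}^{H+1}2^{j(p-1)}\leq1 .
\end{equation}
Then $\Ex M_i^p\leq(2^p+6)\lambda^p=M^p/8$ for both $Q_H$ and $Q_{H+1}$, so $\Prob(\Mbar_p>M)\leq1/8$. By (\ref{reliable}), the method distinguishes the two laws with each error at most $1/4$. Hence $Nu2^{-H-1}\geq1/2$, that is, $N\geq2^H/u$.

Let $C$ be large enough. For $p>1$, condition (\ref{H}) allows $2^H\geq cu^{-1/(p-1)}$. For $p=1$ it allows $H=\lfloor1/u\rfloor-1$. For $p<1$ it holds for every $H$, which is a contradiction.
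\end{IEEEproof}

\section{Conclusion}

For general unbiased oracles on high-dimensional Euclidean balls, we found the cost of replacing the Lipschitz constant by a power mean of positive order of the local $L^r$ norms, in both the convex and the strongly convex case. The mean of order $-2$ from the exact setting is unattainable. For $r\geq2$ the smallest order that preserves the classical rate is $r'$, and MD with resampling attains it.

Three questions are not settled here. The lower bound for $p<\min\{r,r'\}$ uses a dimension that grows as $\e\to0$, and we have not determined the complexity in fixed dimension. Our oracles are not required to return subgradients of random convex functions, and that restriction may allow smaller means. Finally, the upper bounds use exact values of the constraint, and we do not know what happens when these values are noisy too.

\begin{thebibliography}{99}

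\bibitem{NY} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. New York: Wiley, 1983.

\bibitem{BT} A. Beck and M. Teboulle, ``Mirror descent and nonlinear projected subgradient methods for convex optimization,'' \emph{Oper. Res. Lett.}, vol. 31, pp. 167--175, 2003.

\bibitem{Polyak} B. Polyak, ``A general method of solving extremum problems,'' \emph{Soviet Math. Dokl.}, vol. 8, pp. 593--597, 1967.

\bibitem{B1} A. Bayandina, ``Adaptive mirror descent for constrained optimization,'' arXiv preprint, May 2017.

\bibitem{Levy} K. Levy, ``Online to offline conversions, universality and adaptive minibatch sizes,'' in \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol. 19, no. 4, pp. 1574--1609, 2009.

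\bibitem{Vural} N. M. Vural, L. Yu, K. Balasubramanian, S. Volgushev, and M. A. Erdogdu, ``Mirror descent strikes again: Optimal stochastic convex optimization under infinite noise variance,'' in \emph{Conference on Learning Theory}, 2022.

\bibitem{ZhangH} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, ``Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization,'' arXiv:2610.00260, 2026.

\bibitem{Duchi} J. Duchi, E. Hazan, and Y. Singer, ``Adaptive subgradient methods for online learning and stochastic optimization,'' \emph{J. Mach. Learn. Res.}, vol. 12, pp. 2121--2159, 2011.

\bibitem{B2} A. Bayandina, ``Adaptive stochastic mirror descent for constrained optimization,'' arXiv:1705.02031, 2017.

\bibitem{DoG} M. Ivgi, O. Hinder, and Y. Carmon, ``DoG is SGD's best friend: A parameter-free dynamic step size schedule,'' in \emph{International Conference on Machine Learning}, 2023.

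\bibitem{IJLL} S. Ilandarideva, A. Juditsky, G. Lan, and T. Li, ``Accelerated stochastic approximation with state-dependent noise,'' arXiv:2307.01497, 2023.

\bibitem{LDG} A. Lobanov, D. Dvinskikh, and A. Gasnikov, ``Accelerated stochastic method under $(H_0,H_1)$-smoothness and heavy-tailed noise,'' arXiv:2609.33415, 2026.

\bibitem{ZhangJ} J. Zhang, H. Lin, S. Das, S. Sra, and A. Jadbabaie, ``Stochastic optimization with non-stationary noise,'' arXiv:2006.04429, 2020.

\bibitem{RG} C.-H. Rhee and P. W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Oper. Res.}, vol. 63, no. 5, pp. 1026--1043, 2015.

\bibitem{Freedman} D. A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol. 3, no. 1, pp. 100--118, 1975.

\bibitem{JN} A. Juditsky and Yu. Nesterov, ``Primal-dual subgradient methods for minimizing uniformly convex functions,'' arXiv:1401.1792, 2014.

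\bibitem{BS} R. R. Bahadur and L. J. Savage, ``The nonexistence of certain statistical procedures in nonparametric problems,'' \emph{Ann. Math. Statist.}, vol. 27, no. 4, pp. 1115--1122, 1956.

\bibitem{CH} Y. Carmon and O. Hinder, ``The price of adaptivity in stochastic convex optimization,'' in \emph{Conference on Learning Theory}, 2024.

\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. New York: Springer, 2009.

\end{thebibliography}

\end{document}
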